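# THE SAMPLE COMPLEXITY OF MUON ON SMOOTH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent is stable on smooth convex losses, so its generalization gap does not depend on the dimension. We show that a single Newton–Schulz step destroys this property, and we determine what replaces it. Consider Muon on $d_1\times d_2$ matrices, $d_1\le d_2$, with $K\ge1$ cubic Newton–Schulz steps and stepsizes summing to one. For convex losses that are Lipschitz and smooth in the operator norm, its worst-case sample complexity at inverse-polylogarithmic accuracy is $\widetilde\Theta(d_2\min\{(9/4)^K,d_1\})$. With the exact polar factor it is $\Theta(d_1d_2)$ at constant accuracy. The lower bound holds for every batch size, provided that the run visits every training example in its first half and lasts polylogarithmically many momentum windows. The hard loss depends on the hyperparameters. We also study convex losses that are Lipschitz and smooth only in the Frobenius norm, where uniform convergence needs $\Omega(d_1d_2)$ examples. For fixed $K$, small steps and a large enough effective batch, $O(d_2)$ examples control the gap until the momentum becomes small. For $K=0$ the same argument gives a dimension-free bound.

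## 1 INTRODUCTION

Muon (Jordan et al., 2024) normalizes a momentum matrix and pushes its singular values toward one with a few Newton–Schulz steps. Its optimization error has been studied extensively, but there are few general bounds on its test error. Huang et al. (2026) give a stability bound that grows exponentially with the number of iterations. Anonymous (2027) uses uniform convergence to obtain a bound of order $\sqrt{r(d_1+d_2)/n}$, where $r$ is the largest rank of an iterate. That analysis treats the exact polar factor, and it does not control $r$.

Both bounds are far weaker than the classical theory of stochastic gradient descent (SGD). On smooth convex losses, a gradient step is nonexpansive, and the generalization gap is at most of order $\sum_t\eta_t/n$ in every dimension (Hardt et al., 2016). It is therefore unclear whether the exponential factor and the dimension factor come from Muon or from its analysis.

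*How many examples does Muon need on smooth convex losses, and how does the answer depend on the orthogonalization?*

We answer this question for the classical cubic Newton–Schulz iteration. Let $K$ be the number of steps, with $K=\infty$ for the exact polar factor, and put $r=\min\{(9/4)^K,d_1\}$. We normalize the sum of the stepsizes to one.

- **Overfitting for every $K\ge1$.** If $n\le c\,rd_2$, there is a smooth convex loss on which Muon nearly minimizes the empirical risk, while every iterate has at least inverse-polylogarithmic excess population risk. For $K=\infty$ the excess risk is a constant. The run must visit all examples in its first half and last polylogarithmically many momentum windows. Two epochs can suffice.

- **A matching upper bound.** Under the operator-norm assumptions usual for Muon, $\widetilde O(rd_2)$ examples suffice at this accuracy. Thus the expression $r(d_1+d_2)$ is sharp even for convex losses, and $r$ is set by the Newton–Schulz depth. No rank assumption is needed.

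- **No polynomial stability bound.** With one Newton–Schulz step, full batches and no momentum, the uniform stability of $T$ iterations can be as large as $\exp(\Omega(T^{1/6}))/n$.

- **Generalization beyond uniform convergence.** For convex losses that are Lipschitz and smooth only in the Frobenius norm, and for fixed $K$ and accuracy, $O(d_2)$ examples suffice. This holds for small steps and large effective batches, until the momentum becomes small. For $K=0$ the bound is dimension-free.

## 2 RELATED WORK

**Convergence and generalization of Muon.** Convergence rates are known for the exact polar factor (Shen et al., 2026) and for finitely many Newton–Schulz steps (Kim & Oh, 2026; Li & Tsuchiya, 2026). Parshakova et al. (2026) show non-convergence on nonsmooth convex functions. Besides the two general bounds above, Braun et al. (2026) and Dragutinović et al. (2026) identify specific models in which spectral normalization changes the implicit bias and can hurt test performance. We study the worst case over a class on which gradient descent always generalizes.

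**Lower bounds in stochastic convex optimization.** Feldman (2016) shows that uniform convergence needs a sample size linear in the number of parameters, even for smooth losses. Amir et al. (2021), Schliserman et al. (2025), Livni (2024) and Vansover-Hager et al. (2025) steer gradient methods to overfitting points. We borrow two ideas from this line of work: storing the sample in the iterate, and penalizing a codeword of the sample on unseen examples only. Their losses are nonsmooth, as stability requires in their regimes. Our losses are smooth, so the steering has to come from the orthogonalization itself.

**Stability on smooth convex losses.** Attia & Koren (2021) prove that Nesterov's method is exponentially unstable. The instability found here has a different source, and it occurs without momentum and at arbitrarily small stepsizes. Our positive result compares the empirical trajectory with population trajectories, in the spirit of Amir et al. (2022).

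## 3 PROBLEM FORMULATION

**Notations.** We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\sigma$ for the Frobenius, nuclear and operator norms. The letters $c,C$ and the constants in $O(\cdot)$ are absolute. Parameters lie in $\mathbb R^{d_1\times d_2}$ with $d_1\le d_2$.

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample. The population and empirical risks are
$$F(W)=\mathbb E_zf(W;z),\qquad F_S(W)=\frac1n\sum_{i=1}^nf(W;z_i).$$

For finite $K\ge0$, let $P$ be the $K$-fold composition of $s\mapsto(3s-s^3)/2$. For $K=\infty$, let $P(0)=0$ and $P(s)=1$ for $s>0$. We apply $P$ to a matrix through its singular values. Define
$$A=(3/2)^K,\qquad r=\min\{A^2,d_1\}.$$

> **Algorithm 1** Muon with $K$ Newton–Schulz steps
>
> **Input:** $W_0=0$, stepsize $\eta$, momentum $\beta\in[0,1)$, nonempty batches $I_0,\dots,I_{T-1}$ from $S$, each of size at most $B$.
>
> **for** $t=0,\dots,T-1$ **do**
> 1. Let $G_t$ be the average of $\nabla f(W_t;z)$ over $z\in I_t$.
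> 2. Set $M_0=G_0$, and $M_t=\beta M_{t-1}+(1-\beta)G_t$ for $t\ge1$.
> 3. Set $O_t=P(M_t/\|M_t\|_F)$, with $O_t=0$ if $M_t=0$.
> 4. Set $W_{t+1}=W_t-\eta O_t$.

The case $K=0$ is normalized SGD with momentum, and $K=\infty$ is the algorithm of Anonymous (2027). **Throughout we take $T\eta=1$.** Other horizons correspond to rescaling $W$. The quantity $T(1-\beta)$ counts the momentum windows in the run, and $B/(1-\beta)$ is the effective batch size.

**Assumption 1 (Operator-norm class).** Each $f(\cdot;z)$ is convex, $f(0;z)\in[0,1]$, and
$$\|\nabla f(W;z)\|_*\le1,\qquad\|\nabla f(W;z)-\nabla f(W';z)\|_*\le\|W-W'\|_\sigma .$$

**Assumption 2 (Frobenius class).** The same conditions hold with every norm replaced by $\|\cdot\|_F$.

Assumption 1 implies Assumption 2.

## 4 MAIN RESULTS

Section 4.1 gives the lower bound and Section 4.2 the matching upper bound. Section 4.3 treats the larger Frobenius class.

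### 4.1 Overfitting of Muon

Call a batch sequence *covering* if its first $\lceil T/2\rceil$ batches contain every training example. Full batches are covering, and so are two or more epochs without replacement. Sampling with replacement is covering with probability at least $1-\delta$ once $BT\ge2n\log(n/\delta)$.

**Theorem 1 (Lower bound).** *There are constants $c,C>0$ with the following property. Let $1\le K\le\infty$, $d_1\ge4$ and $\Lambda=\log(d_2BT)$, and suppose that*
$$n\le c\,rd_2,\qquad T(1-\beta)\ge C\Lambda^6 .$$
*Put $\varepsilon=c\Lambda^{-12}$ if $K<\infty$, and $\varepsilon=c$ if $K=\infty$. Then there are a nonnegative loss satisfying Assumption 1, a distribution, a point $W^\circ$ with $\|W^\circ\|_\sigma\le1$, and an index $t_*<T$ such that, for every sample and every covering batch sequence:*

1. *$F_S(W_T)$ and $\|\nabla F_S(W_T)\|_*$ are at most $(d_2BT)^{-10}$.*
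2. *For all $t\le T$, we have $F(W_t)-F(W^\circ)\ge\varepsilon$ and $\|\nabla F(W_t)\|_*\ge\varepsilon$.*
3. *For $t_*\le t\le T$, we have $F(W_t)-F_S(W_t)\ge\varepsilon$. For $t\le t_*$, we have $\|M_t\|_F\ge\varepsilon/\sqrt r$.*

The proof is in Appendix A. By part 2, early stopping does not help. By part 3, the failure does not come from normalizing a vanishing gradient.

**Remark 1 (Mechanism).** Near a matrix with leading left singular vector $u$, the Newton–Schulz map acts on a small orthogonal column like the preconditioner $\Pi=I-(1-\gamma)uu^\top$. Here $\gamma<1$ as soon as $K\ge1$. A fixed preconditioner is harmless, but a convex loss can make $u$ circle around an axis. A circle of radius $a$ traversed at frequency $\omega$ costs curvature of order $a^2\omega$, while it amplifies a perturbation at rate of order $a\omega$. Taking $\omega\asymp a^{-2}$ gives an arbitrarily large rate at bounded cost. We use this to grow a polynomially small codeword of the sample into a visible one.

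**Remark 2 (Comparison).** Take $K=1$, $\beta=0$, full batches, $d_1=4$, $d_2\asymp n$ and $n=\lfloor\exp(cT^{1/6})\rfloor$, with $T$ large. Theorem 1 gives a gap of order at least $T^{-2}$. Uniform stability bounds the expected gap (Bousquet & Elisseeff, 2002), so the stability constant is at least $\exp(\Omega(T^{1/6}))/n$. Hence no bound of the form $\mathrm{poly}(T)/n$ holds on this class. In contrast, averaged one-pass SGD with a tuned stepsize has expected risk at most $F(W^\circ)+O(n^{-1/2})$ on the same instances. Indeed, the losses are Lipschitz, and $W^\circ$ is bounded, in one rescaled Frobenius norm.

### 4.2 A Matching Upper Bound

The upper bound combines spectral truncation with the covering argument of Anonymous (2027). It does not use convexity (see Appendix B).

**Proposition 2.** *Let Assumption 1 hold, let $0\le K\le\infty$ and let $\varepsilon,\delta\in(0,1/2)$. If*
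$$n\ge C\varepsilon^{-2}\Big(\min\{r\varepsilon^{-2},d_1\}\,d_2\log(1/\varepsilon)+\log(1/\delta)\Big),$$
*then with probability at least $1-\delta$, for all batch sequences and all $t\le T$,*
$$|F(W_t)-F_S(W_t)|\le\varepsilon,\qquad\|\nabla F(W_t)-\nabla F_S(W_t)\|_*\le\varepsilon .$$

For $K=\infty$ and constant $\varepsilon$, Theorem 1 and Proposition 2 match up to a constant factor, at $d_1d_2$.

### 4.3 Generalization Beyond Uniform Convergence

Under Assumption 2, uniform convergence on a Frobenius ball needs $\Omega(d_1d_2)$ examples (Feldman, 2016). By Remark 2, stability gives no polynomial bound either. Muon nevertheless generalizes with far fewer examples. Let $t_\varepsilon$ be the first $t$ with $\|M_t\|_F<\varepsilon$, or $T$ if there is none.

**Theorem 3 (Upper bound in the Frobenius class).** *Let Assumption 2 hold, let $0\le K<\infty$ and let $\varepsilon,\delta\in(0,1/2)$. Let each batch consist of $B$ independent uniform draws from $S$. Suppose that*
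$$T(1-\beta)\ge\frac{CA^2}{\varepsilon^2\delta},\qquad\frac B{1-\beta}\ge\frac{CA^2}{\varepsilon^4\delta^2},\qquad n\ge C\Big(\frac A\varepsilon\Big)^{11}\Big(d_2\mathbf 1_{K\ge1}+\log\frac1\delta\Big).$$
*Then with probability at least $1-\delta$, for all $t\le t_\varepsilon$,*
$$|F(W_t)-F_S(W_t)|\le\varepsilon,\qquad\|\nabla F(W_t)-\nabla F_S(W_t)\|_F\le\varepsilon .$$
*For full batches, the same conclusion holds without the condition on $B$.*

The proof is in Appendix C. A Muon step is a gradient step plus a correction of nuclear norm at most $A^2\eta$. The gradient step is nonexpansive, and the corrections have metric entropy proportional to $d_1+d_2$.

Substituting common hyperparameters into the three results gives the following summary.

**Corollary 4.** *Let $d_1=d_2=d\to\infty$. Use full batches, a fixed $\beta$, $\log^{27}d\le T\le d^{10}$ and $\varepsilon=\log^{-13}d$. Consider the least sample size from which $|F-F_S|\le\varepsilon$ holds on the stated iterates with probability $3/4$, for every problem in the class. It is given by the table.*

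| Newton–Schulz steps | Class | Iterates | Sample size |
|---|---|---|---|
| $K=0$ | Assumption 1 or 2 | $t\le t_\varepsilon$ | $\widetilde O(1)$ |
| fixed $1\le K<\infty$ | Assumption 1 or 2 | $t\le t_\varepsilon$ | $\widetilde\Theta(d)$ |
| any $1\le K\le\infty$ | Assumption 1 | $t\le T$ | $\widetilde\Theta(d\min\{(9/4)^K,d\})$ |

## 5 CONCLUSION AND FUTURE WORK

On smooth convex losses, the worst-case sample complexity of Muon is governed by the depth of its orthogonalization. In the regime of Corollary 4, the first Newton–Schulz step costs a factor of the dimension. In the operator-norm class, each further step costs a factor $9/4$, up to logarithms overall, until the number of parameters is reached.

Three questions remain. Our hard loss depends on the hyperparameters, and we do not know whether one loss works for all of them. We treat the cubic iteration without an additive stabilizer, so the tuned quintic iterations used in practice are not covered. Finally, we have not determined the optimal power of $A$ in Theorem 3.

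## REFERENCES

I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

I. Amir, R. Livni, and N. Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. *NeurIPS*, 2022.

Anonymous. Generalization analysis of Muon. Submitted to *ICLR*, 2027.

A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

G. Braun, I. Hashimoto, and M. Imaizumi. Overfitting of spectral gradient descent: How matrix geometry shapes generalization and implicit bias. arXiv:2609.32270, 2026.

S. Dragutinović, Y. Zhang, and R. Ranganath. To use or not to use Muon: How simplicity bias in optimizers matters. arXiv:2603.00742, 2026.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

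M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

F. Huang, Y. Luo, and S. Chen. MiMuon: Mixed Muon optimizer with improved generalization for large models. arXiv:2605.19619, 2026.

K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks, 2024.

G. Y. Kim and M. Oh. Convergence of Muon with Newton–Schulz. *ICLR*, 2026.

M. Li and T. Tsuchiya. Muon with finite Newton–Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.

R. Livni. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*, 2024.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

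M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. *ALT*, 2025.

W. Shen, R. Huang, M. Huang, C. Shen, and J. Zhang. On the convergence analysis of Muon. *TMLR*, 2026.

A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. *ICML*, 2025.

## A PROOF OF THE LOWER BOUND

We first prescribe the gradients that Muon should see (Section A.2) and compute the resulting iterates (Section A.3). We then show that a smooth convex loss has these gradients (Section A.4).

### A.1 Useful Lemmas

**Lemma 5.** *For $K<\infty$, the function $P$ is increasing and concave on $[0,1]$, and*
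$$\frac{As}{\sqrt{1+A^2s^2}}\le P(s)\le\min\{1,As\},\qquad As-P(s)\le\min\{A^2s^2,\ A^3s^3/2\}.$$
*If $1\le K<\infty$, then $P(u/A)\le u-4u^3/27$ for $u\in[0,1]$. For every $K\le\infty$ and $s,s'\in(0,1]$,*
$$|P(s')-P(s)|\le|s'/s-1|\,P(s).$$

*Proof.* The map $P_1(s)=(3s-s^3)/2$ is increasing and concave, fixes $0$ and $1$, and has slope $3/2$ at $0$. This gives the concavity of $P$, its upper bound, and the last claim.

By convexity, $(1-x/3)^{-2}\le1+5x/4$ on $[0,1]$. Equivalently, $P_1(s)^{-2}-1\le\frac49(s^{-2}-1)$. Iterating gives $P(s)^{-2}\le1+(As)^{-2}$, which yields the lower bound and the bound on $As-P(s)$. Finally, bounding the first $K-1$ steps by their linear part gives $P(u/A)\le P_1(2u/3)=u-4u^3/27$. □

**Lemma 6 (Convex interpolation; Taylor et al., 2017).** *Let $W_i$ be finitely many points of a Euclidean space, and let $\ell_i$ be affine functions with gradients $G_i$. Suppose that*
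$$\ell_i(W_i)-\ell_j(W_i)\ge|G_i-G_j|^2/(2L)\quad\text{for all }i,j.$$
*Then there is a convex $L$-smooth function $\phi$ with $\phi(W_i)=\ell_i(W_i)$ and $\nabla\phi(W_i)=G_i$, all of whose gradients lie in the convex hull of the $G_i$.*

*Proof.* Take the Moreau envelope
$$\phi(W)=\min_Z\Big\{\max_j\big[\ell_j(Z)+|G_j|^2/(2L)\big]+\tfrac L2|W-Z|^2\Big\}.$$
At $Z=W_i-G_i/L$, the $j$-th bracket equals $\ell_j(W_i)+(|G_i-G_j|^2-|G_i|^2)/(2L)$. By hypothesis, $j=i$ attains the maximum. So this $Z$ is the minimizer for $W=W_i$, and the claims follow. □

Put $m=\min\{\lfloor A^2\rfloor,\lfloor d_1/4\rfloor\}$ and $d'=\lfloor d_2/4\rfloor$. Then $r/8\le m\le r$ and $m\le d'$. We use the inner product $\langle W,W'\rangle=\operatorname{tr}(W^\top W')/m$, with norm $|\cdot|$.

**Lemma 7 (Codewords).** *If $n\le c\,rd_2$, there are matrices $V_U\in\mathbb R^{m\times d'}$ with orthonormal rows, indexed by $U\subseteq\{1,\dots,2n\}$, such that $|\langle V_U,V_{U'}\rangle|\le1/10$ for $U\ne U'$.*

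*Proof.* Take the first $m$ rows of independent Haar matrices in $SO(d')$. An $L$-Lipschitz function on $SO(d')$, in the Frobenius metric, exceeds its mean by $t$ with probability at most $\exp(-(d'-2)t^2/(24L^2))$ (Meckes, 2019, Theorem 5.17). Given $V_{U'}$, the inner product has mean zero and is $m^{-1/2}$-Lipschitz. So each pair fails with probability at most $2\exp(-(d'-2)m/2400)$. A union bound over at most $16^n$ pairs succeeds for small $c$. □

### A.2 Prescribed Gradients

Set
$$Q=d_2BT,\quad\mu=Q^{-10},\quad t_0=\lceil T/2\rceil,\quad s_t=t\eta,\quad\rho_t=1-s_t .$$
Taking $C$ large in Theorem 1 makes $Q$ large, so powers of $Q$ dominate constants and fixed powers of $\Lambda=\log Q$. We use this without further comment.

**Blocks.** The loss depends only on the first $4m$ rows, split into groups of sizes $m$ and $3m$. It uses column groups of sizes $m,d',m,d'$. Gradients are taken with respect to $\langle\cdot,\cdot\rangle$. They are $m$ times the usual gradients, and Algorithm 1 is invariant under this scaling.

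For $p=(\tau,v,x)\in\mathbb R\times\mathbb R^3\times\mathbb R^3$ and a codeword $V$, define the isometric embedding
$$\iota_V(p)=\begin{pmatrix}\tau I_m&0&0&0\\0&0&v\otimes I_m&x\otimes V\end{pmatrix}.$$
For a general matrix $W$, let $Y$ be its $(1,2)$ block, the *memory*, and let $X$ be its $(2,4)$ block, the *payload*. We identify a block with the matrix that is zero elsewhere. Since $md'\ge2n$, we can fix orthonormal matrices $e_1,\dots,e_{2n}$ in the memory block.

**Directions for $K<\infty$.** Let $c_0$ be a small absolute constant, and set
$$\Gamma=200\Lambda,\qquad a=\frac1{1000\Gamma},\qquad\omega=10^5\Gamma^2,\qquad\xi_1=c_0\omega^{-3}.$$
Thus $a\omega=100\Gamma$ and $a^2\omega=1/10$. The constants in $O(\cdot)$ below do not depend on $c_0$.

Let $\chi=\sqrt m/A\le1$ and $b=\sqrt{1-\chi^2/4}$. Put $\gamma=2P(1/(2A))$ and $\kappa=1/\gamma-1$. By Lemma 5, $\gamma\in[7/8,26/27]$, so $\kappa\in[1/26,1/7]$. For $s\in[0,1]$, define
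$$u(s)=\big(\sqrt{1-a^2},\ a\cos\omega s,\ a\sin\omega s\big),\qquad\Pi(s)=I-(1-\gamma)u(s)u(s)^\top,$$
$$\xi(s)=\xi_1e^{\Gamma(s-1)},\qquad\hat x(s)=\xi(s)\,(1,\ -\sin\omega s,\ \cos\omega s),\qquad y(s)=\Pi(s)^{-1}\hat x'(s).$$
Then $|y|=O(\omega\xi)$ and $|y'|+|\hat x''|=O(\omega^2\xi)$. Since $\Pi^{-1}=I+\kappa uu^\top$, a direct computation gives
$$y\cdot\hat x=\xi^2\Big[\Gamma\big(2+\kappa(1-a^2)\big)-\kappa a\omega\sqrt{1-a^2}\Big]\le\Gamma\xi^2(2-98\kappa)\le-\Gamma\xi^2.\tag{A.1}$$
So the force $y$ points inward, although the path $\hat x$ that it drives grows exponentially.

Set $u_t=u(s_t)$. Set $y_t=y(s_t)$ for $t\ge t_0$, and $y_t=0$ for $t<t_0$. Finally, put $\xi_0=\xi(s_{t_0})$, so that $\xi_0\le\xi_1Q^{-66}$.

**Directions for $K=\infty$.** Set $b=\chi=1$, $u_t=0$, $\Gamma=4$ and $\xi_1=1/4$. Set $y_t=\mu^8(1,0,0)$ for $t\ge t_0$, and $y_t=0$ for $t<t_0$.

In both cases, define
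$$q_t=(b,\ \chi u_t/2,\ \chi y_t),\qquad g_t=-\rho_tq_t\qquad(0\le t\le T).$$
Note that $b\ge\sqrt3/2$, $|q_t|\le1.01$ and $g_T=0$.

**Runs.** A *history* $h$ is a sequence of $T$ nonempty batches of size at most $B$ from $\{1,\dots,2n\}$, such that every element that appears does so among the first $t_0$ batches. Let $U$ be the set of these elements, and write $V=V_U$. There are finitely many histories.

Define $W_t^h$, with memory $Y_t^h$, by running Algorithm 1 with the batch gradient at time $t$ replaced by
$$G_t^h-\mu\,e(I_t),\qquad\text{where}\quad G_t^h=\iota_V(g_t)+\mu^2\rho_tY_t^h\tag{A.2}$$
and $e(I)$ is the average of $e_z$ over $z\in I$. The *reference run* uses only $\iota_V(g_t)$.

### A.3 Analysis of the Runs

Let $\pi_{t,0}=\beta^t$ and $\pi_{t,k}=(1-\beta)\beta^{t-k}$ for $1\le k\le t$. For $t<T$, put
$$\bar\rho_t=\sum_k\pi_{t,k}\rho_k\in[\eta,1].$$
For the sequences $q,u,y,Y$, a bar denotes the average with weights $\pi_{t,k}\rho_k/\bar\rho_t$. Then
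$$-M_t=\bar\rho_t\big(\iota_V(\bar q_t)+N_t\big),\qquad N_t=\frac\mu{\bar\rho_t}\sum_k\pi_{t,k}e(I_k)-\mu^2\bar Y_t .$$
Also $\|M_t\|_F=\sqrt m\,\bar\rho_t\nu_t$, where $\nu_t^2=|\bar q_t|^2+|N_t|^2$. In the reference run, $N_t=0$.

The matrix $-M_t/\bar\rho_t$ is block diagonal, with blocks
$$[\,bI_m,\ N_t\,]\qquad\text{and}\qquad\chi\big([\,\bar u_t/2,\ \bar y_t\,]\otimes I_m\big)\operatorname{diag}(I_m,V).$$
The map $P$ acts on these blocks separately, and $\operatorname{diag}(I_m,V)$ has orthonormal rows. It follows that the reference iterates have the form $\iota_V(p_t)$, with $p_t$ independent of $V$. It also follows that the lower block of $W_t^h$ has the form $[v_t^h\otimes I_m,\ x_t^h\otimes V]$. Let $\tau_t^h$ be the normalized trace of the $(1,1)$ block of $W_t^h$, and put $p_t^h=(\tau_t^h,v_t^h,x_t^h)$.

**Lemma 8 (Memory).** *For all $h$ and $t$, we have $|Y_t^h|\le1$, $|N_t|^2\le\mu$ and $|p_t^h-p_t|=O(\mu)$. If $t\ge t_0$ and two histories have $U\ne U'$, then $|Y_t^h-Y_t^{h'}|\ge\mu^2$.*

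*Proof.* Suppose inductively that $|Y_k^h|\le1$ for $k\le t$. Then $|N_t|\le2\mu T$, and
$$\|N_t\|_\sigma^2\le m|N_t|^2\le\mu^{3/2}.$$
So each normalized singular value of $M_t$ is within a factor $1+O(\mu^{3/2})$ of its value in the reference run. By Lemma 5, the lower block of $O_t$ differs from the reference one by $O(\mu^{3/2})$. The upper block of $-O_t$ is
$$(\lambda_tI_m+E_t)[\,bI_m,\ N_t\,],\qquad\|E_t\|_\sigma=O(\mu^{3/2}),\qquad\lambda_t=\frac1bP\Big(\frac b{\sqrt m\,|\bar q_t|}\Big).$$
Lemma 5 and $\chi\le1$ give
$$0.6\le b\lambda_t\le1.\tag{A.3}$$
Summing the updates proves the bound on $p_{t+1}^h-p_{t+1}$. It also gives
$$Y_{t+1}^h=\mu\eta\sum_{j\le t}\frac{\lambda_j}{\bar\rho_j}\sum_{k\le j}\pi_{j,k}e(I_k)+O(\mu^2).$$
Hence $|Y_{t+1}^h|=O(\mu T)\le1$, which closes the induction.

All coefficients in the double sum are nonnegative. If $z\notin U$, then $\langle Y_t^h,e_z\rangle=O(\mu^2)$. If $z\in U$, then $z\in I_k$ for some $k<t_0$, and $\pi_{k,k}\ge1-\beta\ge1/T$. For $t\ge t_0$ this gives
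$$\langle Y_t^h,e_z\rangle\ge\frac{\mu}{2T^2B}-O(\mu^2).$$
Applying these two bounds to an element of the symmetric difference of $U$ and $U'$ proves the last claim. □

**Lemma 9 (Amplification).** *There is $L_0\ge1$, with $L_0=O(\omega^2)$ if $K<\infty$ and $L_0=1$ if $K=\infty$, such that for all indices and histories:*

*(a) $(g_{k+1}-g_k)\cdot(p_{j+1}-p_j)\ge\eta^2/4$ and $|g_{k+1}-g_k|=O(\Gamma\eta)$.*

*(b) $-y_t\cdot x_{t'}^h\ge|y_t|^2/L_0-(s_t-s_{t'})^2/100-\mu^7$.*

*(c) $|x_t^h|\le2\xi_1$, and $|x_t^h|\ge0.4\,\xi_1$ whenever $s_t\ge1-1/\Gamma$.*

*Proof.* If $K=\infty$, then $x_t^h=\eta(t-t_0)_+(1,0,0)$ and $p_t=(s_t,0,x_t^h)$. All three claims follow from $|y_t|\le\mu^8$.

Now let $K<\infty$, and put
$$\zeta=\frac{\omega\eta}{1-\beta}+\omega\xi_1+\mu .$$
Since $\omega^3\asymp\Lambda^6$, we can make $\omega^2\zeta$ smaller than any given absolute constant by taking $c_0$ small and then $C$ large.

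**Step 1: Momentum lag.** Under the weights $\pi_{t,\cdot}$, the lag $l=t-k$ satisfies $\Pr(l\ge j)=\beta^j$ for $j\le t$. Hence $\mathbb El\le1/(1-\beta)$ and $\mathbb El^2\le2\,\mathbb El/(1-\beta)$. Since $\rho_k=\rho_t+\eta l$, the mean lag under the barred weights is
$$\frac{\rho_t\mathbb El+\eta\mathbb El^2}{\rho_t+\eta\mathbb El}\le\frac2{1-\beta}.$$
Thus $\bar u_t=u_t+O(\zeta)$ and $\nu_t=1+O(\zeta)$, in the reference run and in every history. For $t<t_0$ we have $\bar y_t=0$. For $t\ge t_0$, the monotonicity of $\xi$ gives
$$\bar y_t=y(s_t)+O\big(\omega\xi(s_t)\zeta+\omega\xi_0\big).$$
Here the last term accounts for setting $y_k=0$ before $t_0$.

**Step 2: The update.** Let $Z=[\bar u_t/2,\ \bar y_t]/\nu_t\in\mathbb R^{3\times2}$. Since $\chi/\sqrt m=1/A$, the pair $(v,x)$ moves by
$$\eta P(Z/A)=\eta\,\psi(ZZ^\top)Z,\qquad\text{where }\psi(s^2)=P(s/A)/s\text{ and }\psi(0)=1 .$$
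We have $ZZ^\top=u_tu_t^\top/4+O(\zeta)$. Its top eigenvalue is $1/4+O(\zeta)$, with eigenvector $u_t+O(\zeta)$, and its other eigenvalues are $O(\zeta)$. By Lemma 5, $\psi$ equals $\gamma+O(\zeta)$ at the top eigenvalue and $1+O(\zeta)$ at the others. Therefore $\psi(ZZ^\top)=\Pi(s_t)+O(\zeta)$, and
$$v_{t+1}-v_t=\eta\big(\gamma u_t/2+O(\zeta)\big),\tag{A.4}$$
$$x_{t+1}-x_t=\eta\big(\hat x'(s_t)+O(\omega\xi(s_t)\zeta+\omega\xi_0)\big)\qquad(t\ge t_0).\tag{A.5}$$
Also $x_t=0$ for $t\le t_0$. In particular, $|x_{t+1}-x_t|=O(\eta\omega\xi_1)$ for all $t$.

Now sum (A.5). The Riemann-sum error is $O(\eta\omega^2\xi(s_t))$, and $|\hat x(s_{t_0})|=O(\xi_0)$. This gives
$$x_t=\hat x(s_t)+O\big(\omega\xi(s_t)\zeta+\omega\xi_0\big)\qquad(t\ge t_0).\tag{A.6}$$
Since $|\hat x|=\sqrt2\,\xi$ and $\sqrt2/e>0.5$, claim (c) follows.

**Step 3: Claim (b).** We may assume $t\ge t_0$. Write $\xi=\xi(s_t)$ and $\Delta=|s_t-s_{t'}|$. By (A.1) and (A.6),
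$$-y_t\cdot x_t\ge\Gamma\xi^2-O(\omega^2\zeta\xi^2)-O(\omega^2\xi\xi_0)\ge\xi^2-O(\omega^4\xi_0^2)\ge\xi^2-\mu^7 .$$
Moreover,
$$|y_t|\,|x_{t'}-x_t|=O(\omega^2\xi\xi_1\Delta)\le\xi^2/2+\Delta^2/100 .$$
Finally, $\xi^2/2\ge|y_t|^2/L_0$ for some $L_0=O(\omega^2)$.

**Step 4: Claim (a).** Write
$$g_{k+1}-g_k=\eta q_{k+1}-\rho_k(q_{k+1}-q_k).$$
By (A.3), (A.4), (A.5) and $u_{k+1}\cdot u_j\ge0$,
$$q_{k+1}\cdot(p_{j+1}-p_j)\ge\eta\big(0.6\,b-O(\zeta)\big)\ge0.4\,\eta .$$

The vector $u_{k+1}-u_k$ has norm at most $a\omega\eta$ and is supported on the last two coordinates. On those coordinates, $v_{j+1}-v_j$ has norm at most $\eta(a+O(\zeta))$. Also $|y_{k+1}-y_k|=O(\omega^2\xi_1\eta)$, including at the jump at $t_0$, because $\xi_0\le\eta\xi_1$. Hence
$$|(q_{k+1}-q_k)\cdot(p_{j+1}-p_j)|\le\eta^2\big(a^2\omega/2+O(a\omega\zeta)+O(\omega^3\xi_1^2)\big)\le0.1\,\eta^2 .$$
This proves the first part of (a). The same bounds on the increments of $u$ and $y$ give the second part. □

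### A.4 Proof of Theorem 1

**Step 1: The prescribed gradients come from a convex function.** Define $\alpha_T=0$ and
$$\alpha_{k+1}-\alpha_k=(g_{k+1}-g_k)\cdot(p_k+p_{k+1})/2 .$$
For $t<t'$ and $\Delta=|s_t-s_{t'}|$, Lemma 9(a) gives
$$(g_{t'}-g_t)\cdot p_{t'}-\alpha_{t'}+\alpha_t=\sum_{k=t}^{t'-1}(g_{k+1}-g_k)\cdot\Big(p_{t'}-\frac{p_k+p_{k+1}}2\Big)\ge\frac{\eta^2}4\sum_{k=t}^{t'-1}\Big(t'-k-\frac12\Big)=\frac{\Delta^2}8 .\tag{A.7}$$
The same bound holds for $t>t'$, by the symmetric computation.

Define the affine functions
$$\ell_t^h(W)=\langle G_t^h,W\rangle-\alpha_t-\tfrac12\mu^2\rho_t|Y_t^h|^2 .$$
Fix $(t,h)$ and $(t',h')$. Write $Y=Y_t^h$, $Y'=Y_{t'}^{h'}$ and $\theta=1-\langle V_U,V_{U'}\rangle\in[0,2]$. Put
$$D=\ell_{t'}^{h'}(W_{t'}^{h'})-\ell_t^h(W_{t'}^{h'}).$$
Expanding gives
$$D=\big[(g_{t'}-g_t)\cdot p_{t'}^{h'}-\alpha_{t'}+\alpha_t\big]-\rho_t\chi\theta\,y_t\cdot x_{t'}^{h'}+\tfrac12\mu^2\rho_t|Y-Y'|^2+\tfrac12\mu^2(\rho_{t'}-\rho_t)|Y'|^2 .$$
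We claim that
$$D\ge\frac{\Delta^2}{20}+\frac{\rho_t\chi\theta|y_t|^2}{L_0}+\frac{\mu^2\rho_t|Y-Y'|^2}4 .\tag{A.8}$$

Suppose first that $t\ne t'$. Then $\Delta\ge1/T$, so all terms of size $O(\mu)$ together are at most $\Delta^2/100$. The claim follows from (A.7), Lemma 8 and Lemma 9(b).

Suppose next that $t=t'$. Then the first and last terms of $D$ vanish. The second term also vanishes unless $t\ge t_0$ and $U\ne U'$. In that case, Lemma 9(b) loses at most $2\rho_t\mu^7$. Lemma 8 gives $\frac14\mu^2\rho_t|Y-Y'|^2\ge\frac14\rho_t\mu^6$, which covers this loss. This proves (A.8).

Since $|V_U-V_{U'}|^2=2\theta$, Lemma 9(a) also gives
$$|G_t^h-G_{t'}^{h'}|^2=O\big(\Gamma^2\Delta^2+\rho_t\chi\theta|y_t|^2+\mu^2\rho_t|Y-Y'|^2\big).$$
So $D\ge|G_t^h-G_{t'}^{h'}|^2/(2L)$ for some $L\ge1$. We may take $L\asymp\omega^2$ if $K<\infty$, and $L\asymp1$ if $K=\infty$.

Lemma 6 now provides a convex, $L$-smooth, $2$-Lipschitz function $\phi$ with $\nabla\phi(W_t^h)=G_t^h$ for all $t$ and $h$. Since $\ell_T^h\equiv0$, we have $\phi\ge0$ and $\phi(W_T^h)=0$. Comparing with $\ell_T^h$ in (A.8) gives
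$$\phi(W_t^h)\ge\rho_t^2/20 .\tag{A.9}$$

**Step 2: The loss.** Let $z$ be uniform on $\{1,\dots,2n\}$. Define
$$\varrho(s)=\begin{cases}2-s,&s\le1,\\(3-s)_+^2/4,&s\ge1,\end{cases}\qquad H(s)=\begin{cases}s^2/2,&0\le s\le1,\\s-1/2,&s\ge1,\end{cases}$$
and
$$\mathcal C_z=\operatorname{conv}\{x\otimes V_U:\ |x|\le2\xi_1,\ U\ni z\}.$$
The loss is
$$f(W;z)=\frac1{20L}\Big[\phi(W)+\mu\,\varrho(\langle Y,e_z\rangle)+L\,H\big(\operatorname{dist}(X,\mathcal C_z)\big)\Big].$$

The function $H(\operatorname{dist}(\cdot,\mathcal C_z))$ is the Moreau envelope of the distance to a convex set, so it is convex, $1$-Lipschitz and $1$-smooth. Thus $f$ is nonnegative and convex, and it is $\frac14$-Lipschitz and $\frac14$-smooth in $|\cdot|$. On matrices with $4m$ rows, $|W|\le2\|W\|_\sigma$ and $\|G/m\|_*\le2|G|$. Also $\phi(0)\le2|W_T^h|\le4$. Hence Assumption 1 holds.

**Step 3: Muon follows the prescribed run.** A covering batch sequence is a history whose set $U$ is the support of $S$. For $z\in U$, Lemma 9(c) puts the payload of $W_t^h$ in $\mathcal C_z$. So the third term of $f$ vanishes at $W_t^h$, together with its gradient. By Lemma 8, the second term has gradient $-\mu e_z$ there.

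The batch gradient at $W_t^h$ is therefore a fixed positive multiple of (A.2). By induction, $W_t=W_t^h$ for all $t$. At $t=T$, only the second term contributes to $F_S$ and $\nabla F_S$. This proves part 1.

**Step 4: Population risk.** Let $t_*$ be the first index with $s_t\ge1-1/\Gamma$. Take $t\ge t_*$ and $z\notin U$. By Lemma 7, every point of $\mathcal C_z$ has inner product at most $0.2\,\xi_1$ with the unit matrix $(x_t^h/|x_t^h|)\otimes V_U$. By Lemma 9(c), the payload of $W_t$ has inner product at least $0.4\,\xi_1$ with it. So its distance from $\mathcal C_z$ is at least $0.2\,\xi_1$.

At least half of all $z$ lie outside $U$. Hence
$$20L\big(F(W_t)-F_S(W_t)\big)\ge L\xi_1^2/100-3\mu\qquad(t\ge t_*).\tag{A.10}$$
Using (A.9) for $t<t_*$, we also get
$$20L\,F(W_t)\ge\min\{L\xi_1^2/100,\ 1/(20\Gamma^2)\}\qquad(t\le T).\tag{A.11}$$

Fix one history $h_0$, and obtain $W^\circ$ from $W_T^{h_0}$ by setting the payload to zero. Then $\|W^\circ\|_\sigma\le1$. By Lemma 6, the payload component of $\nabla\phi$ has norm at most $\max_t|y_t|$ everywhere. Since $0\in\mathcal C_z$ for every $z$,
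$$20L\,F(W^\circ)\le2\xi_1\max_t|y_t|+3\mu .$$
The right side is $O(\omega\xi_1^2)$ if $K<\infty$, and $O(\mu)$ if $K=\infty$. In both cases it is at most half of the right side of (A.11).

It follows that $F(W_t)-F(W^\circ)\ge c\,\xi_1^2$ for all $t\le T$. Here $\xi_1^2\asymp\Lambda^{-12}$ if $K<\infty$, and $\xi_1^2\asymp1$ if $K=\infty$. Convexity and $\|W_t-W^\circ\|_\sigma\le2$ give the same order of lower bound for $\|\nabla F(W_t)\|_*$. This proves part 2.

The first claim of part 3 is (A.10). For $t\le t_*$ we have $\bar\rho_t\ge\rho_t\ge1/(2\Gamma)$. Undoing the scaling of the gradients,
$$\|M_t\|_F\ge\frac{b\,\bar\rho_t}{20L\sqrt m}\ge\frac c{\Gamma L\sqrt r}.$$
Since $\Gamma L=O(\Lambda^5)$ if $K<\infty$ and $\Gamma L=O(1)$ if $K=\infty$, this proves the second claim. □

## B PROOF OF THE MATCHING UPPER BOUND

**Lemma 10 (Anonymous, 2027, proof of Lemma 15).** *The matrices of rank at most $k$ and operator norm at most $R$ have an $\epsilon$-net in operator norm, consisting of such matrices, of cardinality at most $(1+4R/\epsilon)^{k(d_1+d_2)}$.*

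*Proof of Proposition 2.* By Lemma 5, $\|O_t\|_\sigma\le1$ and $\|O_t\|_F\le\sqrt r$. Since $T\eta=1$, every iterate satisfies the same two bounds.

Let $k=\min\{d_1,\lceil64r/\varepsilon^2\rceil\}$. Truncating an iterate to rank $k$ changes it by at most $\varepsilon/8$ in operator norm. By Lemma 10, all iterates therefore lie within $\varepsilon/4$ of a fixed subset $\mathcal N$ of the unit ball, with $\log|\mathcal N|=O(kd_2\log(1/\varepsilon))$.

At a fixed $W\in\mathcal N$, the loss lies in $[-1,2]$. Also,
$$\mathbb E\|\nabla F_S(W)-\nabla F(W)\|_*\le\sqrt{d_1}\,\mathbb E\|\nabla F_S(W)-\nabla F(W)\|_F\le\sqrt{d_1/n}.$$
Changing one example changes the risk deviation and the gradient deviation by $O(1/n)$. McDiarmid's inequality and a union bound make both deviations at most $\varepsilon/2$ on $\mathcal N$. By Assumption 1, passing from $\mathcal N$ to an iterate adds at most $\varepsilon/2$. □

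## C PROOF OF THE UPPER BOUND IN THE FROBENIUS CLASS

In this section, unmarked norms are Frobenius norms. Put $\Theta=A/\varepsilon$, $\epsilon=\varepsilon/20$ and $J=\lceil4A\Theta/\epsilon\rceil$. The hypotheses of Theorem 3 give $T\ge J$.

**Step 1: Decomposition of the update.** For $t<t_\varepsilon$, write
$$O_t=a_tM_t-R_t,\qquad a_t=A/\|M_t\|\le\Theta .$$
The singular values $s_i$ of $M_t/\|M_t\|$ satisfy $\sum_is_i^2=1$. By Lemma 5,
$$\|R_t\|_*=\sum_i\big(As_i-P(s_i)\big)\le A^2 .$$
If $K=0$, then $R_t=0$. For every $t$, we also have $\|W_{t+1}-W_t\|\le A\eta$.

**Step 2: Momentum error.** Let $E_t=M_t-\nabla F_S(W_t)$. This error has three parts.

- The averaging of old gradients contributes at most $A\eta/(1-\beta)$, by smoothness.
- The sampling noise of the first batch contributes at most $2\beta^t$.
- The remaining noise is a weighted sum of martingale differences, with second moment at most $(1-\beta)/B$.

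The last two parts vanish for full batches. Hence
$$\mathbb E\Big[\eta\sum_{t<T}\|E_t\|\Big]\le\frac{A+2}{T(1-\beta)}+\sqrt{\frac{1-\beta}B}.$$
By Markov's inequality and the hypotheses, with probability at least $1-\delta/2$,
$$\Theta\eta\sum_{t<T}\|E_t\|\le\epsilon .\tag{C.1}$$

**Step 3: Grouping the iterations.** Fix $t\le t_\varepsilon$. Split $\{0,\dots,t-1\}$ into $J$ consecutive, possibly empty, groups of length at most $2T/J$. Let $Z_j$ be the iterate at the start of group $j$, so that $Z_0=0$ and $Z_J=W_t$. Summing over group $j$ gives
$$Z_{j+1}=Z_j-\alpha_j\nabla F_S(Z_j)+D_j+\mathcal E_j,$$
where
$$\alpha_j=\eta\sum_ka_k\le2\Theta/J\le1,\qquad D_j=\eta\sum_kR_k,\qquad\|D_j\|_*\le2A^2/J .$$
The remainder $\mathcal E_j$ collects the momentum errors and the change of $\nabla F_S$ within the group. The iterate moves by at most $2A/J$ within a group. So (C.1) gives
$$\sum_j\|\mathcal E_j\|\le\epsilon+4A\Theta/J\le2\epsilon .$$

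**Step 4: A small family of population trajectories.** Take a grid of mesh $\epsilon/J$ in $[0,2\Theta/J]$. Take also a Frobenius $(\epsilon/J)$-net of the nuclear-norm ball of radius $2A^2/J$, with every element within $\epsilon/J$ of that ball. If $K=0$, use $\{0\}$ in place of this net.

To bound the size of the net, note that truncating $D$ to rank $k$ causes Frobenius error at most $\|D\|_*/\sqrt k$. So $k=O(A^4/\varepsilon^2)$ suffices. A difference of two rank-$k$ matrices has Frobenius norm at most $\sqrt{2k}$ times its operator norm. Lemma 10 therefore gives a net of log-cardinality $O(A^4\varepsilon^{-2}d_2\log(A/\varepsilon))$.

Let $\mathcal Z$ be the set of all points on all sequences
$$\hat Z_0=0,\qquad\hat Z_{j+1}=\hat Z_j-\hat\alpha_j\nabla F(\hat Z_j)+\hat D_j\qquad(j<J),$$
with $\hat\alpha_j$ in the grid and $\hat D_j$ in the net. This set does not depend on the sample. Its points have norm $O(A^2/\varepsilon)$, and
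$$\log|\mathcal Z|=O\Big(\frac{A^2}{\varepsilon^2}\Big(1+\frac{A^4d_2}{\varepsilon^2}\mathbf 1_{K\ge1}\Big)\log\frac A\varepsilon\Big).$$

At a fixed point, $\mathbb E\|\nabla F_S-\nabla F\|\le n^{-1/2}$. Put $\Delta_n=\sqrt{\log(8|\mathcal Z|/\delta)/n}$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta/2$, every point of $\mathcal Z$ satisfies
$$\|\nabla F_S-\nabla F\|=O(\Delta_n)\le\frac\epsilon{2\Theta},\qquad|F_S-F|=O(A^2\Delta_n/\varepsilon)\le\epsilon .\tag{C.2}$$
The final inequalities use the hypothesis on $n$.

**Step 5: Comparison.** Work on the events (C.1) and (C.2), which do not depend on $t$. Choose $\hat\alpha_j$ and $\hat D_j$ within $\epsilon/J$ of $\alpha_j$ and $D_j$.

Since $F_S$ is convex and $1$-smooth and $\alpha_j\le1$, the map $Z\mapsto Z-\alpha_j\nabla F_S(Z)$ is nonexpansive (Hardt et al., 2016). Using $\|\nabla F\|\le1$, we obtain
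$$\|Z_{j+1}-\hat Z_{j+1}\|\le\|Z_j-\hat Z_j\|+\alpha_j\|\nabla F_S(\hat Z_j)-\nabla F(\hat Z_j)\|+\frac{2\epsilon}J+\|\mathcal E_j\| .$$
Summing over $j$ gives $\|W_t-\hat Z_J\|\le5\epsilon$.

Both $F-F_S$ and $\nabla F-\nabla F_S$ are $2$-Lipschitz. By (C.2), both deviations at $W_t$ are therefore at most $11\epsilon\le\varepsilon$. This proves Theorem 3. □
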